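# Minimax-Optimal Ordinal Embedding in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of $n$ points in a bounded region of $\mathbb R^d$ from $m$ noisy triplet comparisons under the Bradley–Terry–Luce model. The Landmark Ordinal Embedding algorithm of Ghosh, Chen and Yue is fast, but its guarantee asks for order $d^8n\log n$ triplets and for well-conditioned landmarks. We give a non-adaptive landmark algorithm that runs in $O(m)$ time and has mean squared Procrustes error
$$O\Big(\sum_{k=1}^d\min\Big\{\lambda_k,\frac{n}{m\lambda_k}\Big\}\Big),$$
where the $\lambda_k$ are the covariance eigenvalues of the points. The bound has no logarithmic factor and needs no conditioning or incoherence assumption. We prove a matching lower bound for each spectrum, valid for adaptive algorithms with unlimited computation. In the setting of Ghosh, Chen and Yue, $O(dn/\epsilon^2)$ triplets give accuracy $\epsilon$. We also determine how the error depends on the number of landmarks.

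## 1 Introduction

People can often say which of two items is closer to a third, even when they cannot put a number on either distance. Ordinal embedding turns such judgments into Euclidean coordinates. For a large collection, both the number of questions and the cost of processing the answers matter.

Existing guarantees favor one resource over the other. Likelihood methods use few comparisons but optimize over $n\times n$ matrices [12, 14, 15]. Landmark Ordinal Embedding (LOE), due to Ghosh, Chen and Yue [8], works with only $d+3$ columns of the distance matrix, but its sample bound is of order $d^8n\log n$. Its authors expected that the dependence on $d$ could be improved, and asked how the number of landmarks affects the error.

**Contribution.** We show that linear running time costs only a constant factor in accuracy. Our algorithm, Thresholded Landmark Embedding (TLE), lets the number of landmarks grow with the budget and discards directions that lie below the noise level. Treating the diameter as a constant, we prove the following.

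- Under the hypotheses used for LOE, $O(dn/\epsilon^2)$ triplets give accuracy $\epsilon$. The failure probability drops from $O(dn^{-5})$ to $2e^{-3n}$.
- For an arbitrary configuration, TLE attains the rate in the abstract without knowing the spectrum (Theorem 4). No adaptive algorithm has a better rate (Theorem 5).
- Using $\ell$ random landmarks adds an error of order $\sum_k\lambda_ke^{-c\ell\lambda_k}$. This is unavoidable up to constants, including the value of $c$ (Theorem 6).

The main tool is a covering lemma. Up to a small residual, the whole configuration is a bounded linear image of a few random landmarks, however degenerate those landmarks are.

## 2 Related Work

**Multidimensional scaling.** Arias-Castro, Javanmard and Pelletier [3] prove the perturbation bounds on which the analysis of LOE rests. Vishwanath and Arias-Castro [20] show that classical scaling is minimax optimal when all dissimilarities are observed with noise, with constants that depend on the conditioning of the configuration. Thresholding a spectrum at the noise level is a standard device in matrix estimation [4].

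**Landmark MDS.** Our last step is the triangulation of de Silva and Tenenbaum [5], which is a form of the Nyström method. Gittens [9] analyzes uniform Nyström sampling by matrix Chernoff bounds, at the cost of a coherence parameter and a logarithm. Our covering lemma uses the same machinery [18], but keeps the whole trace exponential instead of bounding an extreme eigenvalue. Rudi, Camoriano and Rosasco [17] match the number of landmarks to the statistical precision in kernel regression.

**Ordinal embedding.** Jain, Jamieson and Nowak [12] bound the risk of constrained maximum likelihood. Jain, Mason and Nowak [14] obtain mean squared Gram matrix error $O(\sqrt{n\log n/m})$.

The strongest benchmark we know comes from Negahban, Oh, Thekumparampil and Xu [15], who estimate a low-rank preference matrix by convex programming. Reading the rows of the distance matrix as preferences, their rate is $dn\log n/m$ for the row-centered matrix. For well-conditioned points this corresponds to $dn\log n/\epsilon^2$ triplets. TLE removes the logarithm from both rates, runs in linear time, and has optimal Procrustes error for ill-conditioned points too. These three papers use randomly sampled comparisons, whereas LOE and TLE choose their queries.

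Anderton and Aslam [1] give another landmark method for ordinal constraints. Olson, Zhang, Deng and Sur [16] study the same noise model when feature vectors for the items are known.

## 3 Problem Statement

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ be centered, with $n\ge d+2$, and let $D_{ij}=\|x_i-x_j\|^2$. We assume that $D_{ij}\le\gamma$ for a known $\gamma$, so that also $\|x_i\|^2\le\gamma$. Such a bound is explicit in [12, 14, 15]. It is implicit in [8], through the ranking theorem used there.

Given distinct items $\langle i,j,k\rangle$, the oracle returns $+1$ with probability $f(D_{ij}-D_{ik})$ and $-1$ otherwise, where $f(t)=1/(1+e^{-t})$. All answers are independent, including answers to a repeated triplet. Define
$$\mathsf d(\hat X,X)=\min_{Q\in O(d)}\|\hat X-QX\|_F,\qquad \operatorname{err}=\frac1n\,\mathsf d(\hat X,X)^2 .$$
In the normalization of [8], *accuracy $\epsilon$* means $\mathsf d(\hat X,X)/\sqrt{nd}\le\epsilon$.

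**Problem 1 (Ordinal Embedding).** Using at most $m$ queries, produce $\hat X\in\mathbb R^{d\times n}$ with $\operatorname{err}$ as small as possible.

We assume $m\ge9n$. For smaller budgets, $\hat X=0$ attains the rate in the abstract.

## 4 Thresholded Landmark Embedding

TLE keeps the outline of LOE: estimate the landmark distances up to shifts, resolve the remaining ambiguity, and triangulate. Algorithm 1 collects the steps.

### 4.1 Preliminaries

**Notation.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $M_+$ for the positive part of a symmetric matrix, $\operatorname{sym}M=(M+M^\top)/2$, and $H_p=I_p-\mathbf 1\mathbf 1^\top/p$.

A landmark set $L$ of size $\ell$ is relabeled as $[\ell]$. Then $M_L$ denotes the first $\ell$ columns of $M$, and $I'=[I_\ell\ \ 0]\in\mathbb R^{\ell\times n}$. Put
$$U=\frac{X}{\sqrt n},\quad Y=\frac{X_LH_\ell}{\sqrt\ell},\quad \Sigma=UU^\top,\quad S=YY^\top,\quad A=Y^\top Y,\quad B=Y^\top U .$$
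Thus $\Sigma$ and $S$ are the covariances of all items and of the landmarks. Their eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$ and $s_1\ge\dots\ge s_d$.

**Inverting the link.** Let $h=f^{-1}$ on $[f(-\gamma),f(\gamma)]$, continued by its tangent lines outside this interval. Fix $\beta\ge\gamma$ that bounds both $|h'|$ and the Lipschitz constant of $h'$. The value $\beta=16e^{2\gamma}$ works. The upper bounds use nothing else about $f$, so they also hold for the Thurstone model with a suitable $\beta$.

**Parameters.** Set
$$\tau=40\beta\sqrt{n/m},\qquad \ell^*=\min\big\{n,\lfloor\sqrt{m/n}\rfloor\big\}.$$
Call $\ell$ *admissible* if $\min\{d+2,\ell^*\}\le\ell\le\ell^*$. The default choice is $\ell=\ell^*$.

### 4.2 Estimating Landmark Distances up to Shifts

Give each landmark a reference item: $\pi(1)=2$, and $\pi(a)=1$ for $a\ge2$. Define $R\in\mathbb R^{\ell\times n}$ by $R_{aj}=D_{aj}-D_{a\pi(a)}$. Double centering removes the shifts and the squared norms, so
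$$H_\ell R_LH_\ell=-2\ell A,\qquad H_\ell RH_n=-2\sqrt{\ell n}\,B. \tag{1}$$
For $j\notin\{a,\pi(a)\}$, we estimate $R_{aj}$ by repeating the query $\langle a,j,\pi(a)\rangle$ and applying $h$ to the frequency of $+1$. This estimate is biased. The condition $\ell\le\sqrt{m/n}$ leaves enough repetitions to keep the bias at the noise level.

### 4.3 Recovering the Diagonal

The entries $R_{aa}$ cannot be queried. With $\sigma=D_{12}$, symmetry of $D$ gives
$$R_{11}=-\sigma,\qquad R_{aa}=-R_{1a}-\sigma\quad(a\ge2). \tag{2}$$
Only the scalar $\sigma$ is missing. We read it off as an eigenvalue, an idea from [12] that LOE also uses.

**Algorithm 1 (TLE).** *Input:* budget $m$ and admissible $\ell$.

1. Draw $L$ uniformly among the $\ell$-subsets of $[n]$. Set $r=\lfloor m/(2n\ell)\rfloor$ and $r'=\lceil n/\ell\rceil r$.
2. For $a\in[\ell]$ and $j\notin\{a,\pi(a)\}$, query $\langle a,j,\pi(a)\rangle$, $r$ times if $j>\ell$ and $r'$ times if $j\le\ell$. Set $W_{aj}=h(\text{frequency of }+1)$.
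3. Set $W_{a\pi(a)}=0$ for all $a$, $W_{11}=0$, and $W_{aa}=-W_{1a}$ for $a\ge2$.
4. Let $\hat\sigma$ be the largest eigenvalue of $H_\ell(\operatorname{sym}W_L)H_\ell$, and set $\hat R=W-\hat\sigma I'$.
5. Set $\hat A=-H_\ell(\operatorname{sym}\hat R_L)H_\ell/(2\ell)$ and $\hat B=-H_\ell\hat RH_n/(2\sqrt{\ell n})$.
6. Let $(t_j,u_j)$ be the eigenpairs of $\hat A$ in decreasing order. Let $\Phi\in\mathbb R^{d\times\ell}$ have $j$th row $t_j^{-1/2}u_j^\top$ whenever $t_j>\tau$, and zero rows elsewhere.
7. Output $\hat X=\sqrt n\,\Phi\hat B$.

The number of queries is at most $\ell(n-\ell)r+\ell(n+\ell)r\le m$. All of them are chosen before any answer is seen.

## 5 Theoretical Analysis

### 5.1 Sample Complexity

Two lemmas separate the randomness of the oracle from that of the landmarks. All proofs for this subsection are in Appendix A.

**Lemma 2.** For every landmark set of admissible size, with probability at least $1-2e^{-3n}$,
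$$\|\hat A-A\|\le\tau/2\qquad\text{and}\qquad\|\hat B-B\|\le\tau/2 .$$

The part of the covariance that the landmarks fail to cover is $\Xi=(\Sigma-4S)_+$. Define
$$\Lambda_\ell=\sum_{k=1}^d\lambda_k\,e^{-\ell\lambda_k/(16\gamma)} .$$

**Lemma 3 (Covering).** For a uniformly random $\ell$-subset $L$,
$$\mathbb E\operatorname{tr}\Xi\le16\Lambda_\ell,\qquad \mathbb E\operatorname{tr}\Xi^2\le\min\{128\,d\gamma^2/\ell^2,\ 4\gamma^2/\ell\}.$$

Let $\psi(t)=\min\{t,\tau^2/t\}$, with $\psi(0)=0$. Let $\Psi(M)$ be the sum of $\psi$ over the eigenvalues of $M$, and put
$$\mathcal E(L)=81\,\Psi(S)+10\operatorname{tr}\Xi .$$

**Theorem 4.** Run TLE with an admissible $\ell$.

**(a)** For every fixed landmark set $L$, with probability at least $1-2e^{-3n}$,
$$\operatorname{err}\le\min\big\{\mathcal E(L),\ 36\gamma\tau^2/s_d^2\big\}.$$

**(b)** For uniformly random $L$, $\ \mathbb E\,\mathcal E(L)\le648\,\Psi(\Sigma)+484\,\Lambda_\ell$.

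**(c)** If $\ell=\ell^*$, then $\mathbb E\,\mathcal E(L)\le1132\,\Psi(\Sigma)$. Moreover, with probability at least $0.9$ over the landmarks and the answers,
$$\operatorname{err}\le C_\gamma\sum_{k=1}^d\min\Big\{\lambda_k,\frac n{m\lambda_k}\Big\},\qquad
\frac{\|\hat X^\top\hat X-X^\top X\|_F^2}{n^2}\le C_\gamma\min\Big\{\frac{dn}m,\sqrt{\frac nm}\Big\},$$
where $C_\gamma$ depends only on $\gamma$.

**Comparison with LOE.** The proof of the main theorem of [8] takes $\ell=d+3$ and treats the norm of the pseudoinverse of the centered landmark matrix as a constant. That norm is $(\ell s_d)^{-1/2}$, so the hypothesis is $s_d=\Omega(1/d)$. With the same landmarks, part (a) gives $\operatorname{err}=O(d^2n/m)$. (If $m<n(d+3)^2$, then $d+3$ is not admissible, but $\hat X=0$ satisfies this bound.) Hence $O(dn/\epsilon^2)$ triplets give accuracy $\epsilon$ with probability $1-2e^{-3n}$. The bound in [8] uses order $d^8n\log n$ triplets for $\epsilon=O(1)$.

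**Arbitrary configurations.** Part (c) assumes nothing about the landmarks or the spectrum. It gives $\operatorname{err}=O(d\sqrt{n/m})$ always, and $\operatorname{err}=O(d^2n/m)$ when $\lambda_d=\Omega(1/d)$.

### 5.2 Lower Bounds

The next two results are proved in Appendix B.

**Theorem 5.** Let $n\ge4d$, and let $\nu_1\ge\dots\ge\nu_d>0$ have sum at most $\gamma/32$. Consider any algorithm, possibly adaptive and randomized, that makes at most $m$ queries. There is a centered configuration with $D_{ij}\le\gamma$ and $\nu_k\le\lambda_k\le2\nu_k$ for all $k$ on which, with probability at least $1/3$,
$$\operatorname{err}\ge c\sum_{k=1}^d\min\Big\{\nu_k,\frac n{m\nu_k}\Big\}.$$
Here $c>0$ is an absolute constant.

The restriction on the sum is only a matter of constants, since every configuration has $\sum_k\lambda_k\le\gamma$. Taking $\nu_k=\gamma/(32d)$, and then $\nu_k=\min\{\gamma/(32d),\sqrt{n/m}\}$, gives the following minimax rates for fixed $\gamma$ and $n\ge4d$.

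| Configurations | Minimax order of $\operatorname{err}$ |
|---|---|
| $\lambda_d=\Omega(1/d)$ | $\min\{1,\ d^2n/m\}$ |
| all | $\min\{1,\ d\sqrt{n/m}\}$ |

A *random-landmark algorithm* draws a uniform $\ell$-subset $L$ and queries only triplets $\langle a,j,k\rangle$ with $a\in L$. Both LOE and TLE are of this kind.

**Theorem 6.** Let $\ell\le n/2$, and let $\lambda_1\ge\dots\ge\lambda_d$ be positive integer multiples of $\gamma/n$ with sum at most $\gamma/16$. For every random-landmark algorithm and every budget, some centered configuration with these eigenvalues and $D_{ij}\le\gamma$ has
$$\mathbb E\operatorname{err}\ge\frac18\sum_{k=1}^d\lambda_k\,e^{-16\ell\lambda_k/\gamma}.$$

Together with Theorem 4(b), this answers the question in [8] about the number of landmarks. For $d\le\ell\le n/16$, taking $\lambda_k=(\gamma/n)\lfloor n/(16\ell)\rfloor$ forces error $\Omega(\gamma d/\ell)$. So $d+3$ random landmarks can leave constant error at every budget. In this range of $\ell$, the rate $d\sqrt{n/m}$ requires $\ell=\Omega(\sqrt{m/n})$, the order used by TLE. When $\lambda_d=\Omega(1/d)$, Theorem 4 shows that $O(d\log(m/n))$ landmarks already suffice.

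### 5.3 Computational Complexity

We count arithmetic operations, charging $O(1)$ for a query or an evaluation of $h$, and $O(\ell^3)$ for an $\ell\times\ell$ eigendecomposition. Steps 1–3 cost $O(m)$. Centering is done by subtracting means, so steps 4–6 cost $O(n\ell+\ell^3)$. The output has at most $\ell$ nonzero rows, and computing them costs $O(n\ell^2)$. Since $\ell^3\le n\ell^2\le m$, the total is $O(m)$, with a constant independent of $d$.

## 6 Conclusion

At bounded diameter, one round of queries and linear computation attain the minimax Procrustes error for each spectrum. The results are theoretical, and we report no experiments. The constants are not optimized, and $C_\gamma$ is exponential in $\gamma$. We have not determined the sharp dependence on $\gamma$. TLE also chooses and repeats its triplets, so it leaves open whether the same error and running time are possible from uniformly sampled triplets.

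## Appendix A. Proof of Theorem 4

Besides Weyl's eigenvalue inequalities, we use the following known facts.

- **(F1)** [13] Suppose a function of independent variables changes by at most $c_i$ when variable $i$ changes. Then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum c_i^2)$.
- **(F2)** [19, §4.2 and §4.4] The unit sphere of $\mathbb R^p$ has a $1/4$-net of size at most $9^p$. For any matrix, $\|M\|\le2\max u^\top Mv$, with $u,v$ ranging over such nets.
- **(F3)** [11, 10] Let $\varphi$ be a convex function on symmetric matrices. The expectation of $\varphi$ at the sum of $\ell$ uniform draws from a finite list is no larger without replacement than with replacement.
- **(F4)** [18, §2 and Corollary 3.3] The map $\operatorname{tr}\exp$ is convex and monotone on symmetric matrices. For fixed $M$ and random $V$, $\ \mathbb E\operatorname{tr}\exp(M+V)\le\operatorname{tr}\exp(M+\log\mathbb Ee^V)$.
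- **(F5)** [6] If $UU^\top\preceq TT^\top$, then $U=TC$ for some $C$ with $\|C\|\le1$.

### A.1 Proof of Lemma 2

Put $\rho=\sqrt{n/m}$. Since $3\le\ell\le1/\rho$, we have $m/(2n\ell)\ge1$ and so $r\ge m/(4n\ell)$. Hence
$$(\ell r)^{-1/2}\le2\rho,\qquad 1/r\le4\rho .$$

Let $\xi$ equal $W-R$ on the entries queried in step 2, and zero elsewhere. Each frequency has variance at most $1/(4r)$. Taylor's theorem therefore gives $|\mathbb E\xi_{aj}|\le\beta/(8r)\le\beta\rho/2$.

Fix unit vectors $u,v$. If entry $(a,j)$ uses $r_{aj}\ge r$ queries, then changing one of its answers changes $u^\top\xi v$ by at most $\beta|u_av_j|/r_{aj}$. The squares of these bounds sum to at most $\beta^2/r$. By (F1) and (F2),
$$\|\xi-\mathbb E\xi\|\le4\beta\sqrt{n/r}$$
except with probability $9^{2n}e^{-8n}\le e^{-3n}$. Likewise $\|\xi_L-\mathbb E\xi_L\|\le4\beta\sqrt{n/r'}\le4\beta\sqrt{\ell/r}$ except with probability $e^{-3n}$. Adding the bias,
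$$\|\xi\|\le9\beta\rho\sqrt{\ell n},\qquad\|\xi_L\|\le9\beta\rho\,\ell. \tag{3}$$

By (2), $W=R+\sigma I'+\Delta$ with $\Delta=\xi-\operatorname{diag}(\xi_{11},\dots,\xi_{1\ell})I'$. Thus $\|\Delta\|\le\|\xi\|+\|\xi_L\|$ and $\|\Delta_L\|\le2\|\xi_L\|$. By (1),
$$H_\ell(\operatorname{sym}W_L)H_\ell=(\sigma H_\ell-2\ell A)+H_\ell(\operatorname{sym}\Delta_L)H_\ell .$$
The largest eigenvalue of $\sigma H_\ell-2\ell A$ lies in $[0,\sigma]$, because $A\succeq0$ and $A\mathbf 1=0$. It equals $\sigma$ when $\ell\ge d+2$, since $A$ then has a null vector orthogonal to $\mathbf 1$.

If $\ell<d+2$, admissibility forces $\ell=\lfloor1/\rho\rfloor\ge3/(4\rho)$, and then $\sigma\le\beta\le2\beta\rho\ell$. So in both cases
$$|\hat\sigma-\sigma|\le2\|\xi_L\|+2\beta\rho\ell\le20\beta\rho\ell .$$
Now $\hat R-R=(\sigma-\hat\sigma)I'+\Delta$. By (1), (3) and $\ell\le n$, both $\|\hat A-A\|$ and $\|\hat B-B\|$ are at most $19\beta\rho\le\tau/2$. ∎

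### A.2 Proof of Lemma 3

**Step 1: a trace bound.** We show that for any centered configuration with $\|x_i\|^2\le\gamma$, and for $p\in\{1,2\}$,
$$\mathbb E\operatorname{tr}\big[(\Sigma-2S)_+^{\,p}\big]\le2\Big(\frac{8\gamma}\ell\Big)^p\sum_ke^{-\ell\lambda_k/(16\gamma)}. \tag{4}$$

To handle the centering of the landmarks, append a constant coordinate: $\tilde x_i=(x_i,\sqrt\gamma)$. The matrices $V_i=\tilde x_i\tilde x_i^\top/(2\gamma)$ satisfy $0\preceq V_i\preceq I$. Their average is $\bar V=\operatorname{diag}(\Sigma,\gamma)/(2\gamma)$. Let
$$\Gamma=\frac\ell2\bar V-\sum_{a\in L}V_a .$$
We have $e^{-t}\le1-5t/8$ on $[0,1]$, and $\log t\le t-1$. So $\log\mathbb Ee^{-V_i}\preceq-\frac58\bar V$ for uniform $i$. Apply (F3), and then (F4) once for each draw:
$$\mathbb E\operatorname{tr}e^\Gamma\le\operatorname{tr}e^{-\ell\bar V/8}=e^{-\ell/16}+\sum_ke^{-\ell\lambda_k/(16\gamma)}\le2\sum_ke^{-\ell\lambda_k/(16\gamma)} .$$
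The last step uses $\lambda_1\le\gamma$.

Let $\bar y$ be the landmark mean and $T=[\,I\ \ {-\bar y}/\sqrt\gamma\,]$. Then $T\tilde x_i=x_i-\bar y$ and $\|T\|^2\le2$. Also
$$T\Gamma T^\top=\frac{\ell}{4\gamma}\big(\Sigma+\bar y\bar y^\top-2S\big).$$
Hence $\Sigma-2S\preceq(4\gamma/\ell)\,T\Gamma_+T^\top$. By monotonicity of eigenvalues,
$$\operatorname{tr}\big[(\Sigma-2S)_+^{\,p}\big]\le(8\gamma/\ell)^p\operatorname{tr}\Gamma_+^p .$$
Since $t^p\le e^t$ for $t\ge0$, this proves (4).

**Step 2: small eigenvalues.** Let $P$ project onto the eigenvectors of $\Sigma$ with $\lambda_k>\gamma/\ell$, and let $P'=I-P$. Writing $Pz=z-P'z$ shows that $PSP\preceq2S+2P'SP'$. Therefore
$$\Sigma-4S\preceq(P\Sigma P-2PSP)_++P'\Sigma P'+4P'SP' .$$
The right side is positive semidefinite, so its trace bounds $\operatorname{tr}\Xi$. For its first term, which vanishes if $P=0$, apply (4) to the points $Px_i$ in the range of $P$. For the last term, use $\mathbb ES\preceq\Sigma$. This gives
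$$\mathbb E\operatorname{tr}\Xi\le\frac{16\gamma}\ell\sum_{\lambda_k>\gamma/\ell}e^{-\ell\lambda_k/(16\gamma)}+5\sum_{\lambda_k\le\gamma/\ell}\lambda_k\le16\Lambda_\ell .$$

**Step 3: the second moment.** Since $\Sigma-4S\preceq\Sigma-2S$, (4) gives $\mathbb E\operatorname{tr}\Xi^2\le128d\gamma^2/\ell^2$. Since also $\Sigma-4S\preceq\Sigma-S$,
$$\operatorname{tr}\Xi^2\le\|\Sigma-S\|_F^2\le2\Big\|\Sigma-\frac1\ell\sum_{a\in L}x_ax_a^\top\Big\|_F^2+2\gamma\|\bar y\|^2 .$$
By the variance formula for a sample mean, each term on the right has expectation at most $2\gamma^2/\ell$. ∎

### A.3 Proof of Theorem 4

**Setup.** Work on the event of Lemma 2, so that $E=\hat A-A$ and $F=\hat B-B$ have norm at most $\tau/2$. Let $(s_i,v_i)$ be the eigenpairs of $A$. Its nonzero eigenvalues are those of $S$, and we set $s_i=0$ for $i>d$.

Let $q=\#\{j:t_j>\tau\}$. By Weyl's inequality, $|t_j-s_j|\le\tau/2$. For $j\le q$ this gives $s_j>\tau/2$ and $\frac23s_j\le t_j\le2s_j$. So $q\le d$, and $\tau^2/t_j\le2\psi(s_j)$ for $j\le q$. Since $\Phi\hat A\Phi^\top$ is a projection and $\|\Phi\|^2\le1/\tau$, we obtain
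$$\tau^2\|\Phi\|_F^2\le2\Psi(S),\qquad\|\Phi Y^\top\|^2=\|\Phi(\hat A-E)\Phi^\top\|\le\tfrac32. \tag{5}$$

**Part (a), the landmarks.** Let $Z=\Phi\hat A$ be the estimated landmark configuration, and write $|M|=(M^\top M)^{1/2}$. Polar decomposition gives $\|ZY^\top\|_*=\big\||Z||Y|\big\|_*\ge\operatorname{tr}(|Z||Y|)$. Hence
$$\mathsf d(Z,Y)^2=\|Z\|_F^2+\|Y\|_F^2-2\|ZY^\top\|_*\le\big\||Z|-|Y|\big\|_F^2 .$$
With $c_{ji}=u_j^\top v_i$, the right side equals
$$\sum_{j\le q}\sum_i(\sqrt{t_j}-\sqrt{s_i})^2c_{ji}^2+\sum_is_i\sum_{j>q}c_{ji}^2 .$$
We use the identity $(t_j-s_i)c_{ji}=u_j^\top Ev_i$.

In the first sum, $(\sqrt{t_j}-\sqrt{s_i})^2\le(t_j-s_i)^2/t_j$. So that sum is at most $\sum_{j\le q}\|Eu_j\|^2/t_j\le\Psi(S)/2$.

In the second sum, an index with $s_i\le2\tau$ contributes at most $s_i\le4\psi(s_i)$. If $s_i>2\tau$, then $s_i-t_j\ge s_i/2$ for all $j>q$, and the contribution is at most $4\|Ev_i\|^2/s_i\le\psi(s_i)$.

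Thus some $Q\in O(d)$ satisfies
$$\|Z-QY\|_F^2\le\tfrac92\Psi(S). \tag{6}$$

**Part (a), all items.** We have $UU^\top\preceq4YY^\top+\Xi$. Applying (F5) with $T=[\,2Y\ \ \Xi^{1/2}]$ gives
$$U=YK+U_0,\qquad\|K\|\le2,\qquad U_0U_0^\top\preceq\Xi .$$
Then $\hat B=AK+Y^\top U_0+F$, and so
$$\Phi\hat B=ZK+\Phi(F-EK)+\Phi Y^\top U_0,\qquad\|F-EK\|\le\tfrac32\tau. \tag{7}$$
Subtract $QU=QYK+QU_0$ and use (5) and (6):
$$\sqrt{\operatorname{err}}\le2\|Z-QY\|_F+\tfrac32\tau\|\Phi\|_F+\big(1+\sqrt{3/2}\big)\|U_0\|_F\le\tfrac9{\sqrt2}\sqrt{\Psi(S)}+\sqrt{5\operatorname{tr}\Xi}.$$
Squaring gives $\operatorname{err}\le\mathcal E(L)$.

**Part (a), the second bound.** We use $\Phi\hat B=\Phi Y^\top U+\Phi F$, together with $\|U\|_F^2\le\gamma$ and $\max\{ds_d,\Psi(S)\}\le\operatorname{tr}S\le\gamma$.

If $s_d<2\tau$, then (5) gives
$$\sqrt{\operatorname{err}}\le\big(1+\sqrt{3/2}+\sqrt{1/2}\big)\sqrt\gamma\le3\sqrt\gamma\le6\tau\sqrt\gamma/s_d .$$

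If $s_d\ge2\tau$, then $q=d$ and $t_d\ge s_d/2$. The square matrix $M=\Phi Y^\top$ satisfies $\|MM^\top-I\|=\|\Phi E\Phi^\top\|\le\tau/s_d$. So $M$ is within $\tau/s_d$ of its orthogonal polar factor in operator norm, and
$$\sqrt{\operatorname{err}}\le\frac{\tau\sqrt\gamma}{s_d}+\frac\tau2\sqrt{\frac{2d}{s_d}}\le\frac{2\tau\sqrt\gamma}{s_d}.$$

**Part (b).** The eigenvalues $\theta_k$ of $4S+\Xi$ satisfy $\theta_k\ge\max\{\lambda_k,4s_k\}$. Hence
$$\sum_k(\lambda_k-4s_k)_+\le\sum_k(\theta_k-4s_k)=\operatorname{tr}\Xi .$$
Let $k_0=\#\{k:\lambda_k>\tau\}$, and first take $k\le k_0$. If $s_k\ge\lambda_k/8$, then $\psi(s_k)\le8\psi(\lambda_k)$. Otherwise $\psi(s_k)\le s_k\le(\lambda_k-4s_k)/4$.

For the other indices, let $P_0$ project onto the last $d-k_0$ eigenvectors of $\Sigma$. The sum of the $d-k_0$ smallest eigenvalues of $S$ is at most $\operatorname{tr}(P_0S)$ [7]. Its expectation is therefore at most $\operatorname{tr}(P_0\Sigma)=\sum_{k>k_0}\psi(\lambda_k)$. Altogether,
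$$\mathbb E\Psi(S)\le8\Psi(\Sigma)+\tfrac14\mathbb E\operatorname{tr}\Xi ,$$
and Lemma 3 gives (b).

**Part (c), Procrustes error.** If $\ell^*=n$, then $S=\Sigma$ and $\Xi=0$. Otherwise $\ell^*\ge\frac34\sqrt{m/n}$, so $16\gamma/\ell^*\le\tau$. The inequality $e^{-t}\le\min\{1,t^{-2}\}$ then gives $\Lambda_{\ell^*}\le\Psi(\Sigma)$. In both cases $\mathbb E\,\mathcal E(L)\le1132\,\Psi(\Sigma)$.

**Part (c), Gram error.** Put $b=\min\{d\tau^2,\gamma\tau\}$. Since $\tau\Psi(\Sigma)\le b$, the preceding paragraph and Lemma 3 give
$$\tau\,\mathbb E\operatorname{tr}\Xi\le16b,\qquad\mathbb E\operatorname{tr}\Xi^2\le b. \tag{8}$$
On the event of Lemma 2, $q\le d$ and $q\tau/2\le\operatorname{tr}S\le\gamma$. So $q\tau^2\le2b$.

Let $\Pi=Z^\top\Phi$, which projects onto $u_1,\dots,u_q$, and let $V=\Phi(F-EK+Y^\top U_0)$. By (7),
$$\frac{\hat X^\top\hat X-X^\top X}n=K^\top(Z^\top Z-A)K+\Theta+\Theta^\top+V^\top V-U_0^\top U_0,$$
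where $\Theta=K^\top\big[\Pi(F-EK)-(I-\Pi)Y^\top U_0\big]$. We bound the terms in turn.

- The discarded eigenvalues of $\hat A$ lie in $[-\tau/2,\tau]$, so $\|Z^\top Z-A\|\le\frac32\tau$. This matrix has rank at most $2d$ and nuclear norm at most $3\gamma$. Its squared Frobenius norm is thus at most $\frac92b$.
- We have $\|(I-\Pi)Y^\top\|^2=\|(I-\Pi)A(I-\Pi)\|\le\frac32\tau$. Hence $\|\Theta\|_F^2=O(q\tau^2+\tau\operatorname{tr}\Xi)$.
- By (5), $V^\top V\preceq2(F-EK)^\top\Phi^\top\Phi(F-EK)+3U_0^\top U_0$. The first matrix on the right has rank at most $q$ and norm at most $\frac92\tau$. Also $\|U_0^\top U_0\|_F^2\le\operatorname{tr}\Xi^2$.

So on the event of Lemma 2, the normalized squared Gram error is $O(b+\tau\operatorname{tr}\Xi+\operatorname{tr}\Xi^2)$. By (8), this expression has mean $O(b)$. Apply Markov's inequality at level $0.04$ to it and to $\mathcal E(L)$. Since $2e^{-3n}<0.02$, both bounds in (c) hold with probability at least $0.9$. ∎

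## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 5

We use Assouad's hypercube method, in the form that applies to adaptive sampling (see [2]). A block of known points pins down the rotation.

**Construction.** Let $N=\lfloor n/4\rfloor$, so that $N\ge\max\{d,n/8\}$. Set
$$\mu_k=\frac{n\nu_k}{2N}\in[2\nu_k,4\nu_k],\qquad a_k^2=\frac1{2400}\min\Big\{\mu_k,\frac N{m\mu_k}\Big\}.$$
Define $b_1,\dots,b_N\in\mathbb R^d$ by $b_{i1}=1$ and $b_{ik}=\sqrt2\cos\big(\pi(k-1)(i-\frac12)/N\big)$ for $k\ge2$. Orthogonality of the discrete cosine basis gives $\sum_ib_ib_i^\top=NI$.

For $\omega\in\{\pm1\}^{N\times d}$, the configuration $X$ consists of:

- the $2N$ *fixed* points $\pm(\sqrt{\mu_k}\,b_{ik})_{k\le d}$, forming a block $X_0$;
- the $2N$ *free* points $\pm(a_k\omega_{ik})_{k\le d}$, forming a block $X_1$;
- $n-4N$ points at the origin.

It is centered, and every $k$th coordinate is at most $\sqrt{2\mu_k}$ in absolute value. So $D_{ij}\le8\sum_k\mu_k\le\gamma$.

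Call $\omega$ *regular* if $\|\omega\|^2\le2400N$. By (F1) and (F2), a uniform $\omega$ fails to be regular with probability at most $9^{2N}e^{-300N}<0.01$. For regular $\omega$,
$$X_1X_1^\top\preceq X_0X_0^\top=n\operatorname{diag}(\nu), \tag{9}$$
and hence $\nu_k\le\lambda_k\le2\nu_k$.

**From an embedding to signs.** Given an output $\hat X$, let $\tilde X$ be the orthogonal image of $\hat X$ that minimizes $\|\tilde X_0-X_0\|_F$. Computing it does not require $\omega$. Let $\hat\omega_{ik}$ be the sign of coordinate $k$ of the first point of free pair $i$ in $\tilde X$, with ties broken arbitrarily.

Put $\delta=\mathsf d(\hat X,X)$, and choose $Q$ with $\|\tilde X-QX\|_F=\delta$. By the choice of $\tilde X$, $\|\tilde X_0-X_0\|_F\le\delta$. Hence $\|(Q-I)X_0\|_F\le2\delta$. For regular $\omega$, (9) gives $\|(Q-I)X_1\|_F\le2\delta$, and so $\|\tilde X_1-X_1\|_F\le3\delta$. Therefore
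$$9n\operatorname{err}\ge\mathcal H:=\sum_{i,k}a_k^2\,\mathbf 1\{\hat\omega_{ik}\ne\omega_{ik}\}. \tag{10}$$

**The signs cannot be learned.** Let $P_\omega$ be the law of the transcript, including the algorithm's randomness. Let $\omega^{ik}$ be $\omega$ with entry $(i,k)$ flipped. Let $m_i$ count the queries that involve free pair $i$, so that $\sum_im_i\le3m$.

The flip affects only those $m_i$ queries. It changes each squared distance by at most $4a_k\sqrt{2\mu_k}$, and so changes the argument of $f$ by at most twice that amount. The Kullback–Leibler divergence between Bernoulli laws with means $f(u)$ and $f(v)$ is at most $(u-v)^2/8$. The chain rule, which allows adaptive queries, gives
$$\operatorname{KL}(P_\omega\,\|\,P_{\omega^{ik}})\le16a_k^2\mu_k\,\mathbb E_\omega m_i .$$

For each $k$, the average of this bound over $i$ and uniform $\omega$ is at most $48a_k^2\mu_km/N\le1/50$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/10$. So $\mathbb P(\hat\omega_{ik}\ne\omega_{ik})$, averaged over $i$, is at least $0.45$.

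The variable $\mathcal H/(N\sum_ka_k^2)$ thus lies in $[0,1]$ and has mean at least $0.45$. It is at least $0.1$ with probability at least $0.35$. After discarding the irregular $\omega$, this event still has probability above $1/3$ for some fixed regular $\omega$. On that event, (10) gives
$$\operatorname{err}\ge\frac{N}{90n}\sum_ka_k^2\ge c\sum_k\min\Big\{\nu_k,\frac n{m\nu_k}\Big\}.\qquad∎$$

### B.2 Proof of Theorem 6

Let $q_k=n\lambda_k/\gamma$. On the $k$th coordinate axis, place $q_k$ quadruples of items at positions $\frac{\sqrt\gamma}2(1,\omega,-1,-\omega)$, with an independent uniform sign $\omega$ for each quadruple. This uses at most $n/4$ items, and the rest go at the origin. Every choice of signs gives a centered configuration with $D_{ij}\le\gamma$ and $\Sigma=\operatorname{diag}(\lambda)$.

The landmark set misses all $4q_k$ items of these quadruples with probability
$$\prod_{i=0}^{\ell-1}\Big(1-\frac{4q_k}{n-i}\Big)\ge\Big(1-\frac{8\lambda_k}\gamma\Big)^\ell\ge e^{-16\ell\lambda_k/\gamma}.$$
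In that case no distance from a landmark depends on the signs on axis $k$. The output is then independent of those signs.

The first two items of each such quadruple are at distance $0$ or $\sqrt\gamma$, with equal probability. So the distance between their estimates has mean squared error at least $\gamma/4$. Under any alignment $Q$, the squared error of this distance is at most twice the sum of the two squared position errors.

Conditionally on axis $k$ being missed, each of its quadruples therefore contributes at least $\gamma/8$ to the expectation of $\mathsf d(\hat X,X)^2$. Summing and dividing by $n$ proves the bound on average over the signs, and hence for some fixed choice of them. ∎
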